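# Self-Excitation without Orientation: Reversible Marked Hawkes Processes via Permanents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the event times of a stationary linear Hawkes process with independent, unobserved random kernels reveal the direction of triggering. If every event excites at one common constant rate for a random duration, they do not: for every subcritical duration law, the event times form a permanental process and are exactly reversible. Every bounded nonincreasing subcritical kernel is the mean kernel of such a process, and if the kernel is completely monotone the process can also be taken to be Cox. Conversely, these are the only reversible examples among random kernels that are bounded near the origin, nonincreasing, or separable. For any other kernel bounded near the origin, the reversed process is not a Hawkes process with any random kernel at all.

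## 1. Introduction

A self-exciting model has a built-in direction, since parents precede their children. The data usually record neither the genealogy nor the excitation produced by each event. Only the event times remain, and the direction may or may not survive in their law.

Kresin, Tang, Baeumer and Wang [1] showed that it need not survive at second order. They proposed the imaginary bispectrum as a certificate of orientation, and argued that a mechanistic reading of a Hawkes model requires time-asymmetric evidence. They also found one kernel shape, the uniform, for which their certificate vanishes, and left open whether that process is reversible. Behind this lies a more basic question: which self-exciting mechanisms leave no evidence of direction at any order?

We study this question for marked linear Hawkes processes. Immigrants arrive at rate $\nu$. An event at $x$ receives an independent copy $H_x$ of a random kernel $H$, and has children at rate $H_x(t-x)$ for $t>x$. Write $N[\nu,H]$ for the stationary process of event times, and $(RN)(A):=N(-A)$. This class contains the classical Hawkes process, the temporal ETAS model, and branching epidemics with individual infectiousness profiles. Call $H$ *flat* if
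$$
H=b\,\mathbf 1_{(0,L)}
$$
for a constant $b>0$ and a random duration $L\ge0$.

We prove four results.

First, every subcritical flat kernel generates a permanental point process, with an explicit nonsymmetric correlation kernel. The process is therefore reversible, whatever the law of $L$. The uniform exception of [1] is the case of constant $L$. It belongs to an infinite-dimensional family that realizes every bounded nonincreasing subcritical mean kernel.

Second, flatness is also necessary for reversibility when $H$ is bounded near the origin, or nonincreasing, or a random multiple of a fixed function.

Third, if $H$ is bounded near the origin and not flat, then $RN[\nu,H]$ differs in law from $N[\nu^\dagger,H^\dagger]$ for *every* rate $\nu^\dagger$ and random kernel $H^\dagger$. The direction of triggering is then identified against the whole model class. No smoothness, monotonicity or tail condition is needed.

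Fourth, for every bounded completely monotone subcritical mean kernel, including the Omori kernel, there is a flat process that is also a Cox process. A single law for the event times is then produced by forward triggering, by backward triggering, and by a reversible random environment with no triggering. Every classical Hawkes process with a kernel of this type shares its intensity and Bartlett spectrum with such a law.

### 1.1. Relation to the literature

The cluster representation is due to Hawkes and Oakes [2]. Random kernels are treated in [3], and the ETAS model in [4]. Time reversal of Hawkes processes was examined numerically in [5] and through third cumulants in [1], in both cases for deterministic kernels. Our classification is a point-process counterpart of Weiss's theorem on reversible linear time series [6].

Flat kernels are not a new model. Their clusters are splitting trees [7], and with immigration they are the ephemerally self-exciting processes of Daw and Pender [8]. Time-reversal results are known for the *number of active individuals*; see Kelly [9] for infinite-server queues and Dávila Felipe and Lambert [10] for splitting trees. Reversing that process exchanges births with deaths, so it does not show that the birth times are reversible on their own. It does show this for constant $L$, when deaths are a translate of births. It also does so for exponential $L$, when the deaths form a Cox process driven by a reversible diffusion, by Clifford and Wei [11]. We have not found the case of general $L$ in the literature.

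Permanental processes are developed in [12, 13], and their connection with Green functions and loop measures in [14, 15]. Our passage from trees to loops uses the classical bijection between increasing trees and permutations [16]. It is a discrete form of Lambert's contour process [7].

Petrillo [17] proved that a Hawkes process with a nonzero continuous deterministic kernel is Cox exactly when the kernel is exponential. He extended the necessity to random multiples of such a kernel, with multiplier bounded away from zero. Theorem 4.1 shows that this restriction on the mean kernel disappears once durations are random. Tilted configuration densities at coalescing points, which we use in Section A.6, also appear in [17], where they serve a different positivity argument.

## 2. Cluster densities and reversible self-exciting processes

A *random kernel* is a jointly measurable process $H(t)\ge0$, $t>0$, such that
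$$
m:=\mathbb E|H|<1,\qquad |H|:=\int_0^\infty H(t)\,dt.
$$
Kernels that agree for almost every $t$ are identified. The mean kernel is $h(t):=\mathbb EH(t)$, and $N[\nu,H]$ has intensity $\lambda=\nu/(1-m)$, where $\nu>0$. A stationary point process is *reversible* if $RN\stackrel d=N$.

### 2.1. Trees and cycles

Put $w:=\mathbb Ee^{-|H|}$ and $d\widetilde{\mathbb P}:=w^{-1}e^{-|H|}\,d\mathbb P$. The tilted law $\widetilde{\mathbb P}$ has the same null sets as $\mathbb P$, and under it $|H|$ has all moments. Let $H_1,H_2,\dots$ be independent with the tilted law. For $x_1<\dots<x_n$, define
$$
J(x_1,\dots,x_n):=\widetilde{\mathbb E}\prod_{j=2}^n\sum_{i<j}H_i(x_j-x_i),
\qquad
M_k(t_1,\dots,t_k):=\widetilde{\mathbb E}\prod_{i=1}^kH(t_i).
\tag{2.1}
$$
Expanding the product in $J$ assigns to each $j\ge2$ a parent $i<j$. Thus $J$ is a sum over the increasing trees on $\{1,\dots,n\}$. A dagger marks the corresponding objects for a second kernel $H^\dagger$.

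**Lemma 2.1 (Cluster densities).** *The clusters of $N[\nu,H]$ form a Poisson process of finite subsets of $\mathbb R$. Its intensity on $n$-point sets $\{x_1<\dots<x_n\}$ is $\nu w^nJ(x)\,dx$. If $RN[\nu,H]\stackrel d=N[\nu^\dagger,H^\dagger]$, then $\nu=\nu^\dagger$ and, for every $n$,*
$$
J(x_1,\dots,x_n)=J^\dagger(-x_n,\dots,-x_1)\quad\text{a.e.}
\tag{2.2}
$$

Let $\mathcal C_n$ be the set of permutations of $\{1,\dots,n\}$ with a single cycle. If a vertex $i$ of an increasing tree has children, write $i^+$ for the largest of them.

**Lemma 2.2 (From trees to cycles).** *Let $k_1,\dots,k_n$ be functions on $\mathbb R$ that equal $1$ on $(-\infty,0]$. For $x_1<\dots<x_n$,*
$$
\sum_{\text{increasing trees}}\ \prod_{i\text{ with children}}k_i(x_{i^+}-x_i)
=\sum_{\sigma\in\mathcal C_n}\prod_{i=1}^nk_i(x_{\sigma(i)}-x_i).
$$
*If all the $k_i$ are equal, this quantity is unchanged when the configuration is reflected.*

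### 2.2. Flat kernels

A point process is *permanental*, with parameter $\beta>0$ and translation-invariant kernel $K$, if its factorial moment densities are
$$
\sum_{\sigma\in S_n}\beta^{\,n-\#\sigma}\prod_{i=1}^nK(x_{\sigma(i)}-x_i),
\tag{2.3}
$$
where $\#\sigma$ is the number of cycles. If $K$ is bounded, these densities are at most $n!\,C^n$ for some $C$, so they determine the law.

Let $H=b\mathbf 1_{(0,L)}$ with $0<m=b\,\mathbb EL<1$, so that $h(t)=b\,\mathbb P(L>t)$. Define
$$
Y:=L+D_1+\dots+D_Z,\qquad Q(x):=\mathbb P(Y\ge x),\quad x\in\mathbb R.
$$
Here all variables are independent, each $D_i$ has density $h/m$, and $\mathbb P(Z=j)=(1-m)m^j$ for $j\ge0$. Note that $Q=1$ on $(-\infty,0]$.

**Theorem 2.3 (Flat kernels give permanental processes).** *For such a kernel and every $\nu>0$, the process $N=N[\nu,H]$ has the following properties.*

1. *Its factorial cumulant densities are*
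$$
c_n(x_1,\dots,x_n)=\lambda\Big(\frac b{1-m}\Big)^{n-1}\sum_{\sigma\in\mathcal C_n}\prod_{i=1}^nQ(x_{\sigma(i)}-x_i).
\tag{2.4}
$$
*Equivalently, $N$ is permanental with parameter $b/\nu$ and kernel $\lambda Q$.*
2. *$N$ is reversible.*
3. *The process of expiry times $\{x+L_x:x\in N\}$ has the same law as $N$.*

For three points with successive gaps $s$ and $t$, the sum in (2.4) is $Q(s)Q(t)+Q(s+t)$, which is symmetric in the gaps. By part 2, no statistic of the event times can distinguish the two directions. Part 3 is an output theorem of Burke type: in this epidemic model, the infection times and the removal times have the same law.

**Corollary 2.4 (Reversible processes with a prescribed mean kernel).** *Let $h\ge0$ be bounded and nonincreasing, with $0<\int h<1$. Put*
$$
b:=h(0+),\qquad \mathbb P(L>t):=h(t+)/b,\qquad H_h:=b\mathbf 1_{(0,L)}.
$$
*Then $N[\nu,H_h]$ has mean kernel $h$ and is reversible.*

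This follows at once from Theorem 2.3. The scale-mixture representation of a monotone kernel used in [1] can be read as drawing a uniform scale for each child. Here one duration is drawn for each parent and shared by its children. That dependence between siblings cancels the orientation signal at every order.

## 3. Identifiability of temporal direction

Call $H$ *bounded near the origin* if there are constants $C,\delta_0>0$ such that $H\le C$ on $(0,\delta_0)$ almost surely. Call it *separable* if $H=\xi g$, with $\xi\ge0$ random and $g$ a fixed probability density.

**Theorem 3.1 (Forward and backward descriptions).** *Suppose that $RN[\nu,H]\stackrel d=N[\nu^\dagger,H^\dagger]$, and that one of the following holds:*

- *(a) $H$ is bounded near the origin, and $H^\dagger$ is an arbitrary random kernel;*
- *(b) $H$ and $H^\dagger$ are almost surely nonincreasing;*
- *(c) $H$ and $H^\dagger$ are separable.*

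*Then $H$ is flat, $\nu^\dagger=\nu$, and $H^\dagger$ has the law of $H$.*

The zero kernel counts as flat, with $L=0$. Condition (a) covers all bounded kernels. It also covers all kernels with a fixed minimum latent period, however large they become afterwards.

**Corollary 3.2 (Classification of reversible processes).** *Let $H$ be bounded near the origin, or almost surely nonincreasing, or separable, and let $N=N[\nu,H]$. The following are equivalent:*

1. *$N$ is reversible;*
2. *$H$ is flat;*
3. *$N$ is permanental with a bounded translation-invariant kernel.*

*If they fail, the laws of $N$ and $RN$ are mutually singular.*

*Proof.* Theorem 3.1 with $H^\dagger=H$ gives $1\Rightarrow2$. Theorem 2.3 gives $2\Rightarrow3$; for $H=0$, take $K=\nu\mathbf 1_{\{0\}}$. Replacing $\sigma$ by $\sigma^{-1}$ in (2.3) gives $3\Rightarrow1$. Finally, stationary Poisson cluster processes are ergodic [18, Section 12.3], and distinct ergodic laws are mutually singular. ∎

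**Remark 3.3 (Classical and ETAS kernels).** A nonzero separable kernel $\xi g$ gives a reversible process exactly when $g$ is uniform on some interval $(0,T)$ and $\xi$ takes only one nonzero value. This includes the uniform case left open in [1]. A subcritical ETAS process with Omori delays is never reversible, even when its productivity has infinite variance. If its magnitudes are bounded above, then (a) shows that its reversal is not a Hawkes process with any random kernel.

## 4. A causal reversible match for completely monotone kernels

The matched comparisons in [1] are reversible because their clusters are two-sided or randomly reflected. For completely monotone kernels there is a match in which every child still follows its parent.

**Theorem 4.1 (Forward, backward and Cox descriptions of one law).**

1. *Let $h$ be bounded and completely monotone, with $0<\int h<1$. For every $\nu>0$, the reversible process $N[\nu,H_h]$ is a Cox process. Its directing measure is stationary and reversible.*
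2. *Let $\lambda>0$, and let $\rho\not\equiv0$ be bounded and completely monotone, with $\rho(\infty)=0$. Some process in part 1 has intensity $\lambda$ and reduced second factorial cumulant density $\lambda\rho(|t|)$.*
3. *Every stationary Hawkes process whose deterministic kernel satisfies the conditions of part 1 has the same intensity and Bartlett spectrum as some process in part 1.*

Part 1 applies to the Omori kernels $h(t)=a(c+t)^{-p}$ with $a,c>0$, $p>1$ and $\int h<1$. The branching ratio $m$ may be arbitrarily close to one. In the forward description, an inserted event produces on average $m/(1-m)$ further events. In the Cox description it produces none. The two descriptions give exactly the same law for the observed times.

In part 3, the mean kernel of the match generally differs from the original kernel.

## 5. Discussion

Within the three classes of Corollary 3.2, the event times carry a direction exactly when the excitation is not flat. The mean kernel does not decide this. An exponential or Omori mean kernel is compatible with both an irreversible and a reversible process. Time asymmetry remains valid evidence against reversible nulls, as in [1]. Its absence, even at all orders, does not rule out directed triggering.

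Some questions remain. We have not classified kernels that are unbounded near the origin and are neither nonincreasing nor separable. In cases (b) and (c) of Theorem 3.1, the competing backward kernel must belong to the same class. Our results concern univariate processes and identification from the full law. They give no testing rates, and they do not determine the lowest cumulant order that detects a given non-flat kernel.

## Appendix A. Proofs and technical remarks

### A.1. Proof of Lemma 2.1

Start a cluster at $x_1$ and reveal its points and their kernels in time order. The current hazard is the sum of the kernels of the points already seen. The density for finding exactly the further points $x_2<\dots<x_n$, with kernels $H_1,\dots,H_n$, is therefore
$$
\prod_{j=2}^n\sum_{i<j}H_i(x_j-x_i)\ \prod_{i=1}^ne^{-|H_i|}\,\mathbb P(dH_i).
\tag{A.1}
$$
Integrating out the kernels gives $w^nJ(x)$, and the roots arrive at rate $\nu$.

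The resulting intensity on finite sets is the KLM (Lévy) measure of the infinitely divisible process $N$. It is uniquely determined by the law of $N$ [18, Section 10.2]. It gives mass $\nu$ to the sets whose first point lies in a given unit interval. By translation invariance, it gives the same mass to the sets whose last point does. Hence $RN[\nu,H]\stackrel d=N[\nu^\dagger,H^\dagger]$ forces $\nu=\nu^\dagger$. One-point sets then give $w=w^\dagger$, and (2.2) follows. ∎

### A.2. Proof of Lemma 2.2

List the vertices of an increasing tree in depth-first order, visiting children from largest to smallest. Close the list into a cycle $\sigma$. The parent of a vertex is the nearest smaller entry to its left, so the list determines the tree. There are $(n-1)!$ trees and $(n-1)!$ cycles, so this map is a bijection.

If $i$ has children, then $\sigma(i)=i^+$. If $i$ is a leaf, then $\sigma(i)$ is the root, a smaller sibling of $i$, or a smaller sibling of an ancestor of $i$. In each case $\sigma(i)\le i$, and the corresponding factor is $1$. This proves the identity.

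When the $k_i$ are equal, the cycle sum is a symmetric function of the points. Replacing $x$ by $-x$ then amounts to replacing $\sigma$ by $\sigma^{-1}$. ∎

### A.3. Proof of Theorem 2.3

Apply Lemma 2.2 to (A.1) with $k_i(x)=\mathbf 1\{x\le L_i\}$. The clusters, marked by their durations, have intensity
$$
\frac{\nu b^{n-1}}{n!}\sum_{\sigma\in\mathcal C_n}\prod_{i=1}^n\mathbf 1\{x_{\sigma(i)}-x_i\le L_i\}\,e^{-bL_i}\,\mathbb P(dL_i)\,dx_i,
\tag{A.2}
$$
where the points now range over all of $\mathbb R^n$. Put
$$
f(x):=be^{bx}\,\mathbb E[e^{-bL};L\ge x].
$$
This is the density of $L-E$, where $E$ is an independent exponential variable of rate $b$. The factors $e^{b(x_{\sigma(i)}-x_i)}$ multiply to one around a cycle. Integrating out the durations therefore gives the intensity $p_n(x)\,dx/n!$, where
$$
p_n(x)=\frac\nu b\sum_{\sigma\in\mathcal C_n}\prod_{i=1}^nf(x_{\sigma(i)}-x_i).
\tag{A.3}
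$$
This is invariant under reflection, which proves part 2.

For part 3, substitute $y_i=x_i+L_i$ in (A.2). The constraints become $y_{\sigma(i)}-y_i\le L_{\sigma(i)}$. Each duration still occurs in exactly one constraint, so integrating out the durations gives $p_n(y)\,dy/n!$. The clusters of expiry times thus have the same Poisson intensity as the clusters of event times.

For part 1, the Poisson cluster cumulant formula [1, Section 2] gives
$$
c_n(x)=\sum_{j\ge0}\frac1{j!}\int_{\mathbb R^j}p_{n+j}(x,y)\,dy.
$$
A cycle on $n+j$ labels is specified by the cycle it induces on the first $n$ labels, the number of extra labels inserted after each of them, and one of the $j!$ orderings of the extra labels. Hence
$$
c_n(x)=\frac\nu b\sum_{\sigma\in\mathcal C_n}\prod_{i=1}^nG(x_{\sigma(i)}-x_i),
\qquad G:=\sum_{r\ge1}f^{*r}.
\tag{A.4}
$$

It remains to identify $G$. Let $\pi:=\frac b{1-m}\mathrm{Law}(Y)$ and $G_0(x):=\pi[x,\infty)$. In this appendix a hat denotes the transform with kernel $e^{-sx}$, and $\ell(s):=\mathbb Ee^{-sL}$. For purely imaginary $s\ne0$,
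$$
\widehat f=\frac{b\ell}{b-s},\qquad
\widehat h=\frac{b(1-\ell)}s,\qquad
\widehat\pi=\frac{b\ell}{1-\widehat h}.
\tag{A.5}
$$
The last two identities also hold for $s>0$.

From (A.5) we get $\widehat\pi(1-\widehat f)=-s\widehat f$. This says that $G_0-f*G_0-f$ has zero distributional derivative. It tends to zero at $-\infty$, so $G_0=f+f*G_0$ a.e. Iterating,
$$
G_0(x)=\sum_{r=1}^jf^{*r}(x)+\mathbb EG_0(x-S_j),
$$
where $S_j$ is a random walk with step density $f$. Its mean step is $(m-1)/b<0$, so the last term tends to zero by bounded convergence.

Thus $G=G_0=bQ/(1-m)$ a.e., and (A.4) gives (2.4) for $n\ge2$. For $n=1$, (2.4) reads $c_1=\lambda$. Summing products of cumulants over set partitions gives (2.3) with $\beta=b/\nu$ and $K=\lambda Q$. ∎

### A.4. Proof of Theorem 3.1 under condition (b)

We begin with two identities that hold in all three cases. Since $J(0,t)=M_1(t)$ and $J(0,s,u)=M_2(s,u)+M_1(s)M_1(u-s)$, equation (2.2) gives
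$$
M_1=M_1^\dagger,\qquad M_2(s,u)=M_2^\dagger(u-s,u)\quad\text{for a.e. }0<s<u.
\tag{A.6}
$$
If $M_1=0$ a.e., both kernels vanish and there is nothing to prove. We exclude this case in Sections A.4–A.6.

**Three points.** Take right-continuous versions of the nonincreasing kernels. All $M_k$ are finite, because $H(s)\le|H|/s$. In the second identity of (A.6), the left side is nonincreasing in $s$ and the right side is nondecreasing. So for a.e. $u$, the function $M_2(\cdot,u)$ is constant on $(0,u)$.

For such $u$ and $s_1<s_2<u$, the nonnegative variable $\{H(s_1)-H(s_2)\}H(u)$ has mean zero. Hence, almost surely on $\{H(u)>0\}$, the kernel is constant on $(0,u)$. Letting $u$ run through a countable dense set gives
$$
H=B\mathbf 1_{(0,L)}
$$
for a random pair $(B,L)$, with $B>0$ on $\{L>0\}$. The same holds for $H^\dagger$.

Put $q_k(t):=\widetilde{\mathbb E}[B^k;L>t]$. In the tree expansion of $J$, a vertex $i$ with $k\ge1$ children contributes $q_k(x_{i^+}-x_i)$. By continuity, (2.2) holds at every configuration whose differences avoid the countably many atoms of $L$ and $L^\dagger$. We use only such configurations below.

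An equally spaced configuration of $k+1$ points is a translate of its own reflection. If its span is $t$, then $J$ equals $q_k(t)$ plus terms involving only $q_1,\dots,q_{k-1}$. Induction and right-continuity give $q_k=q_k^\dagger$ for all $k$. Thus $J=J^\dagger$, and $J$ is itself invariant under reflection.

**Four points.** With successive gaps $r,s,t$, the six trees give
$$
\begin{aligned}
J={}&q_3(r+s+t)+q_2(r+s+t)q_1(s)+q_1(r)q_1(s)q_1(t)\\
&+q_2(r+s)q_1(t)+q_1(r)q_2(s+t)+q_2(r+s)q_1(s+t).
\end{aligned}
$$
The sum of the first five terms is symmetric in $r$ and $t$, so the last term is symmetric too. Therefore $q_2=bq_1$ for a constant $b>0$, and
$$
d(t):=q_3(t)-b^2q_1(t)=\widetilde{\mathbb E}[B(B-b)^2;L>t].
$$
This function is nonnegative and nonincreasing. We must show that it vanishes.

**Five points.** Let $J^0$ be the tree sum with $q_k$ replaced by $b^{k-1}q_1$. It is invariant under reflection, by Lemma 2.2 with $k_i=q_1/b$ on $(0,\infty)$. Only trees having a vertex with at least three children contribute to $J-J^0$. Writing $x_{ji}:=x_j-x_i$, we obtain
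$$
\begin{aligned}
J-J^0={}&(q_4-b^3q_1)(x_{51})+d(x_{51})\{q_1(x_{32})+q_1(x_{42})+q_1(x_{43})\}\\
&+d(x_{41})\{q_1(x_{52})+q_1(x_{53})+q_1(x_{54})\}+d(x_{52})q_1(x_{21}).
\end{aligned}
$$
Reflection invariance of this expression reduces to
$$
d(x_{41})\{q_1(x_{52})+q_1(x_{53})\}=d(x_{52})\{q_1(x_{41})+q_1(x_{31})\}.
\tag{A.7}
$$

Suppose that $d\not\equiv0$, and let $T\in(0,\infty]$ be the essential supremum of $L$. Then $d>0$ near zero and $q_1>0$ on $(0,T)$. Both functions vanish beyond $T$. We apply (A.7) three times.

First take $x_{41}$ small and $x_{52}<T$. The left side is positive, so $d>0$ throughout $(0,T)$.

Next take $x_{41}=x_{52}=v<T$. Then $q_1(v-x_{32})=q_1(v-x_{43})$ whenever $x_{32}+x_{43}<v$. Letting $x_{43}\downarrow0$ shows that $q_1$ is constant on $(0,v)$, and hence on $(0,T)$. Since $q_1$ is integrable, $T<\infty$.

Finally take the successive gaps close to $(0.1,\,0.5,\,0.1,\,0.6)\,T$. Then $x_{41}<T$, $x_{53}<T$ and $x_{52}>T$. The left side of (A.7) is positive and the right side is zero, a contradiction.

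Thus $d=0$, so $B=b$ almost surely on $\{L>0\}$, and $H$ is flat. Since $q_k=q_k^\dagger$, the kernel $H^\dagger$ is flat with the same $b$ and the same tilted duration law. The tilted law determines the original one, so $H^\dagger\stackrel d=H$. ∎

### A.5. Proof of Theorem 3.1 under condition (c)

By (A.6), the two kernels have the same shape $g$. Moreover,
$$
\widetilde{\mathbb E}[\xi^2]\,g(s)g(u)=\widetilde{\mathbb E}[(\xi^\dagger)^2]\,g(u-s)g(u)\quad\text{for a.e. }0<s<u.
$$
Integrating over $0<s<u$ shows that the two second moments agree. Put $\Phi(y):=\int_0^yg$. There is then a set $A$, of full measure in $\{g>0\}$, such that
$$
\Phi(y)+\Phi(u-y)=\Phi(u),\qquad 0\le y\le u,\quad u\in A.
$$
For $u<v$ in $A$, subtracting two such identities gives
$$
\Phi(y+v-u)-\Phi(y)=\Phi(v)-\Phi(u),\qquad 0\le y\le u.
$$

Almost every $u\in A$ is a density point of $A$ at which $\Phi'(u)=g(u)$. For such $u$, divide by $v-u$ and let $v\downarrow u$ in $A$. This gives $g(y)=g(u)$ for a.e. $y<u$. Hence $g$ is uniform on an interval $(0,T)$. Both kernels are therefore nonincreasing, and Section A.4 applies. ∎

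### A.6. Proof of Theorem 3.1 under condition (a)

We show that both kernels are nonincreasing, after which Section A.4 applies. Steps 1–3 extend (2.2) to configurations with repeated points. Steps 4–6 use two groups of repeated points to show that each path of $H$ takes at most one nonzero value. Step 7 shows that a path cannot switch on again once it has switched off.

**Step 1: moment bounds.** Let $0<y_1<\dots<y_n$ with $y_n-y_1<\delta_0$. Keeping only the tree in which every point is a child of the root, and then using (2.2), we have for a.e. such $y$
$$
M_n^\dagger(y)\le J^\dagger(0,y_1,\dots,y_n)=J(-y_n,\dots,-y_1,0)\le(n-1)!\,C^{n-1}\sum_{i=1}^nM_1(y_i).
$$
Average over $[t,t+\varepsilon]^n$ and let $\varepsilon\downarrow0$. Lebesgue's differentiation theorem and Fatou's lemma give
$$
\widetilde{\mathbb E}H^\dagger(t)^n\le n!\,C^{n-1}M_1(t)\quad\text{for a.e. }t.
$$
In particular, each moment of $H^\dagger(t)$ is essentially bounded on $(0,\delta_0)$.

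Now exchange the two kernels in this argument, using Hölder's inequality in place of the bound $C$. This gives $\widetilde{\mathbb E}H(t)^n\le C_nM_1(t)^{1/2}$ a.e., for some constants $C_n$. Thus, for both kernels, every moment is locally integrable in $t$ and essentially bounded near zero.

**Step 2: initial values.** Choose $\delta_k\downarrow0$ such that the averages of $H$ and $H^\dagger$ over $(0,\delta_k)$ converge weakly in $L^2(\widetilde{\mathbb P})$. Call the limits $B$ and $B^\dagger$. Then $0\le B\le C$ and $B^\dagger\ge0$.

Average (A.6) over $s\in(0,\delta_k)$, and use Lebesgue's differentiation theorem for $L^2$-valued functions. Do the same with the kernels exchanged. For a.e. $u$, this gives
$$
\widetilde{\mathbb E}[BH(u)]=\widetilde{\mathbb E}H^\dagger(u)^2,\qquad
\widetilde{\mathbb E}[B^\dagger H^\dagger(u)]=\widetilde{\mathbb E}H(u)^2.
\tag{A.8}
$$
Since $H^\dagger$ is not zero, $\widetilde{\mathbb E}B>0$. Averaging (A.8) over $u\in(0,\delta_k)$ now yields
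$$
\frac1{\delta_k}\int_0^{\delta_k}\widetilde{\mathbb E}\{H(u)-B\}^2du\ \longrightarrow\ \widetilde{\mathbb E}(B^\dagger)^2-\widetilde{\mathbb E}B^2.
$$
The corresponding limit for $H^\dagger$ is the negative of this one. Both are nonnegative, so both vanish. By Step 1 and interpolation,
$$
\frac1{\delta_k}\int_0^{\delta_k}\widetilde{\mathbb E}|H(u)-B|^n\,du\longrightarrow0\quad\text{for every }n,
\tag{A.9}
$$
and likewise for $H^\dagger$.

**Step 3: repeated points.** Set $H(0):=B$ and $H^\dagger(0):=B^\dagger$. Formula (2.1) then defines $J$ and $J^\dagger$ for $x_1\le\dots\le x_n$. We claim that (2.2) holds for every pattern of repetitions and almost every choice of the distinct positions.

Displace each point by an independent uniform variable on $(0,\delta_k)$, and reorder within each group. Identity (2.2) holds almost surely for the displaced configuration. Each factor $H_i(x_j-x_i)$ converges to its undisplaced value in every $L^n$. Here the norm is taken over the kernels, the displacements, and any compact set of distinct positions.

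For two points in the same group, this convergence follows from (A.9), because their difference has density $O(1/\delta_k)$ on $(0,\delta_k)$. For points in different groups, it follows from continuity of translation in $L^n$. The same applies to $H^\dagger$, and Hölder's inequality proves the claim.

**Step 4: two groups of points.** Let $a_{jk}$ be the value of $J$ for $j$ points at $0$ and $k$ points at $t$, with $a_{00}:=0$. For a.e. $t>0$, the variables $X:=H(t)$ and $X^\dagger:=H^\dagger(t)$ have all moments, and $a_{jk}=a^\dagger_{kj}$ for all $j,k$. Fix such a $t$. Define, at first as formal power series,
$$
F(z,y):=\sum_{j,k}a_{jk}\frac{z^jy^k}{j!\,k!},\qquad
\Psi(a,\eta):=\widetilde{\mathbb E}e^{aB+\eta X},\qquad
\psi(a):=\Psi(a,0).
$$

Deleting a root at $0$ from an increasing tree leaves a set of increasing trees. Each of them is joined to the root by a factor $B$ if it contains a point at $0$, and by a factor $X$ otherwise. The exponential formula therefore gives
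$$
\partial_zF(z,y)=\Psi\big(F(z,y)-F(0,y),\,F(0,y)\big).
\tag{A.10}
$$
In particular, $F_0(z):=F(z,0)=F(0,z)$ solves $F_0'=\psi(F_0)$. Since $F_0=F_0^\dagger$, we get $\psi=\psi^\dagger$. As $B$ is bounded, this means that $B^\dagger\stackrel d=B$. From here on, the argument is symmetric in the two kernels.

The inverse of $F_0$ is $\zeta(a):=\int_0^ady/\psi(y)$. Put $\gamma(a,\eta):=F(\zeta(a),\zeta(\eta))-\eta$. Equation (A.10), and its counterpart for $F^\dagger(y,z)=F(z,y)$, become
$$
\psi(a)\,\partial_a\gamma=\Psi(\gamma,\eta),\qquad\gamma(0,\eta)=0,
\tag{A.11}
$$
$$
\psi(\eta)(1+\partial_\eta\gamma)=\Psi^\dagger(\gamma+\eta-a,\,a),\qquad\gamma(a,0)=a.
\tag{A.12}
$$
By (A.11), $\int_0^\gamma dy/\Psi(y,\eta)=\zeta(a)$. Differentiating in $\eta$ gives
$$
\partial_\eta\gamma=V(\gamma,\eta),\qquad
V(a,\eta):=\Psi(a,\eta)\int_0^a\frac{\partial_\eta\Psi(y,\eta)}{\Psi(y,\eta)^2}\,dy.
\tag{A.13}
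$$
Comparing (A.12) and (A.13) at $\eta=0$, we find
$$
\widetilde{\mathbb E}e^{aX^\dagger}-1=\psi(a)\int_0^a\frac{\widetilde{\mathbb E}[Xe^{yB}]}{\psi(y)^2}\,dy.
\tag{A.14}
$$

The right side of (A.14) is real-analytic on $\mathbb R$, so the series on the left converges near zero. By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point. Hence (A.14) holds for all $a\ge0$.

There its right side is at most $ae^{2Ca}\,\widetilde{\mathbb E}X$, so $X^\dagger\le2C$ almost surely. By symmetry, $X\le2C$. Thus $\Psi$ and $\Psi^\dagger$ are entire, and (A.11)–(A.13) hold for analytic functions near the origin.

**Step 5: rigidity.** Let $\mathcal A$ be the set of functions $a\mapsto\int e^{ay}\mu(dy)$, where $\mu$ is a finite signed measure with compact support in $[0,\infty)$. It is an algebra that contains the constants and is closed under differentiation.

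Every member of $\mathcal A$ is entire of exponential type and bounded on $\{\operatorname{Re}a\le0\}$. If it is also bounded on $[0,\infty)$, the Phragmén–Lindelöf principle makes it bounded on the two remaining quadrants. It is then constant, by Liouville's theorem.

Write $\gamma=a+\sum_{k\ge1}\gamma_k(a)\eta^k$ and $V=\sum_{k\ge0}V_k(a)\eta^k$. Equation (A.12) expresses $\gamma_{k+1}$ as a polynomial in $\gamma_1,\dots,\gamma_k$ and the functions $\widetilde{\mathbb E}[(B^\dagger)^je^{aX^\dagger}]$. By induction, every $\gamma_k$ belongs to $\mathcal A$.

Next, the coefficient of $\eta^k$ in $\partial_\eta\gamma=V(\gamma,\eta)$ expresses $V_k$ as a polynomial in $\gamma_1,\dots,\gamma_{k+1}$ and the derivatives of $V_0,\dots,V_{k-1}$. So every $V_k$ belongs to $\mathcal A$. These identities hold first near $a=0$, and then on $\mathbb R$ by analyticity.

Since $X$ is bounded, for complex $\eta$ in a small disc and all real $y$ we have
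$$
\tfrac12\psi(y)\le|\Psi(y,\eta)|\le\tfrac32\psi(y),\qquad
|\partial_\eta\Psi(y,\eta)|\le3C\psi(y).
$$
Convexity of $\log\psi$ gives $\psi(y)\ge\psi(a)e^{(y-a)\widetilde{\mathbb E}B}$ for $y\ge a\ge0$. Therefore
$$
W(a,\eta):=\Psi(a,\eta)\int_a^\infty\frac{\partial_\eta\Psi(y,\eta)}{\Psi(y,\eta)^2}\,dy
$$
is analytic in $\eta$ on the disc, and bounded there uniformly in $a\ge0$. By Cauchy's estimates, its Taylor coefficients in $\eta$ are bounded on $[0,\infty)$.

These coefficients also belong to $\mathcal A$, because $W+V$ is $\Psi$ times an analytic function of $\eta$ alone. Hence they are constant, and $W=W(\eta)$.

Differentiating $W/\Psi$ in $a$ now gives $\partial_\eta\Psi=W(\eta)\,\partial_a\Psi$. This holds for $a\ge0$, and so for all $a$ by analyticity. Thus $\Psi(a,\eta)=\psi(a+\theta(\eta))$, where $\theta(\eta):=\int_0^\eta W$. Uniqueness of Laplace transforms yields
$$
\widetilde{\mathbb E}[e^{\eta X}\mid B]=e^{\theta(\eta)B}\quad\text{for all small real }\eta.
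\tag{A.15}
$$

**Step 6: each path has at most one nonzero value.** By (A.15), $\widetilde{\mathbb E}[X\mid B]=pB$, where
$$
p=p(t):=M_1(t)/\widetilde{\mathbb E}B.
$$
The same holds for $(B^\dagger,X^\dagger)$, with the same $p$. Substituting this into (A.14) with the kernels exchanged gives
$$
\widetilde{\mathbb E}e^{aX}-1=p\{\psi(a)-1\}.
\tag{A.16}
$$

If $p=0$, then $X=0$. Suppose that $p>0$. By (A.16), $X$ and $B$ have the same essential supremum. By (A.15), $X=0$ on $\{B=0\}$.

For almost every $y>0$ under the law of $B$, the function $y^{-1}\log\widetilde{\mathbb E}[e^{\eta X}\mid B=y]$ is real-analytic on $\mathbb R$ and equals $\theta$ near zero. It therefore does not depend on $y$. Dividing by $\eta$ and letting $\eta\to\infty$ shows that the conditional essential supremum of $X$ is $\tau y$, for a constant $\tau$. Equality of the unconditional suprema forces $\tau=1$, so $X\le B$.

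Now $\widetilde{\mathbb E}[BX]=p\,\widetilde{\mathbb E}B^2=\widetilde{\mathbb E}X^2$, so $\widetilde{\mathbb E}[X(B-X)]=0$. Hence $X\in\{0,B\}$ almost surely. Computing $\operatorname{Var}(X\mid B)$ directly and from (A.15) gives
$$
p(1-p)B^2=\theta''(0)B.
$$
Consequently, either $B$ takes only one nonzero value, or $p(t)\in\{0,1\}$ for a.e. $t$.

In both cases $H(t)=B\,I(t)$ for a.e. $t$, where $I$ takes values in $\{0,1\}$. Conditionally on $B>0$, the process $I$ is independent of $B$ and has mean $p$. The same description holds for $H^\dagger$.

**Step 7: monotonicity.** Put $\mu_j:=\widetilde{\mathbb E}B^j$. For $s,t>0$, let $u:=s+t$ and
$$
r:=\widetilde{\mathbb P}\{I(s)=I(u)=1\mid B>0\}.
$$
By (A.6), for a.e. $(s,t)$ this is also the corresponding probability for $I^\dagger$ at the times $t$ and $u$. We compare
$$
\begin{aligned}
J(0,s,u,u)&=\widetilde{\mathbb E}\big[H_1(s)\{H_1(u)+H_2(t)\}\{H_1(u)+H_2(t)+B_3\}\big],\\
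J^\dagger(0,0,t,u)&=\widetilde{\mathbb E}\big[B_1^\dagger\{H_1^\dagger(t)+H_2^\dagger(t)\}\{H_1^\dagger(u)+H_2^\dagger(u)+H_3^\dagger(s)\}\big].
\end{aligned}
$$
Expanding the products gives
$$
\begin{aligned}
J(0,s,u,u)&=(\mu_3+\mu_1\mu_2)r+(\mu_1\mu_2+\mu_1^3)p(s)p(t)+2\mu_1\mu_2\,p(t)\,r,\\
J^\dagger(0,0,t,u)&=(\mu_3+\mu_1\mu_2)r+(\mu_1\mu_2+\mu_1^3)p(s)p(t)+2\mu_1\mu_2\,p(t)\,p(u).
\end{aligned}
$$
These agree by Step 3, so $p(t)\{p(u)-r\}=0$. Thus, for a.e. $t$ with $p(t)>0$,
$$
H(s+t)\le H(s)\quad\text{for a.e. }s,\ \text{almost surely.}
\tag{A.17}
$$

The shifts $t\ge0$ satisfying (A.17) form an additive semigroup. It is closed, by continuity of translation in $L^1(ds\times\widetilde{\mathbb P})$. It contains arbitrarily small positive numbers, because the averages of $p$ over $(0,\delta_k)$ tend to one. It is therefore all of $[0,\infty)$.

So $H$ has a nonincreasing version, and by symmetry so does $H^\dagger$. Section A.4 completes the proof. ∎

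### A.7. Proof of Theorem 4.1

A *complete Bernstein function* has the form
$$
a+ds+\int_{(0,\infty)}\frac s{s+r}\,\sigma(dr),\qquad a,d\ge0,\quad\int\frac{\sigma(dr)}{1+r}<\infty.
$$
A nonzero function has this form exactly when its reciprocal is a Stieltjes function, that is, of the form $a_0/s+d_0+\int(s+r)^{-1}\sigma_0(dr)$ with coefficients of the same type [19, Theorem 7.3].

Let $\mu$ be a nonzero finite measure on $(0,\infty)$. Its tail is a mixture of exponentials exactly when $\widehat\mu$ is a mixture of the functions $r/(s+r)$. Hence $\mu$ has a completely monotone tail if and only if $1/\widehat\mu$ is a complete Bernstein function.

Let $h$ be as in part 1. Then $L>0$ has a completely monotone tail, so
$$
\frac1{\ell(s)}=1+ds+\int\frac s{s+r}\,\sigma(dr),\qquad
\mathbb EL=d+\int\frac{\sigma(dr)}r.
\tag{A.18}
$$
By (A.5),
$$
\frac b{\widehat\pi(s)}=\frac1{\ell(s)}-\frac bs\Big(\frac1{\ell(s)}-1\Big)
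=1-m+ds+\int\frac s{s+r}\Big(1+\frac br\Big)\sigma(dr).
\tag{A.19}
$$
This is again a complete Bernstein function. So $\rho(t):=\pi[t,\infty)=bQ(t)/(1-m)$ is bounded and completely monotone on $(0,\infty)$, and it tends to zero. By (2.4), the reduced second factorial cumulant density is $\lambda\rho(|t|)$.

**Part 2.** We invert this construction. Given $\rho$, let $\pi$ be the measure on $(0,\infty)$ with tail $\rho$, and write
$$
\frac1{\widehat\pi(s)}=a_1+d_1s+\int\frac s{s+r}\,\sigma_1(dr),\qquad a_1=\frac1{\rho(0+)}>0.
$$
Choose $b>0$ with $\widehat\pi(b)=b$. Put $d:=bd_1$ and $\sigma(dr):=\frac{br}{b+r}\sigma_1(dr)$, and define $\ell$ by the first formula in (A.18).

Then $\ell$ is a Stieltjes function with $\ell(0+)=1$. It vanishes at infinity, because $\widehat\pi$ does. So $\ell$ is the Laplace transform of a positive variable $L$ with a completely monotone tail.

The equation $b/\widehat\pi(b)=1$ reads $ba_1+b\,\mathbb EL=1$. Hence $m=b\,\mathbb EL=1-ba_1<1$, and (A.19) returns the given measure $\pi$. Taking $\nu:=\lambda(1-m)$ proves part 2.

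**Part 1.** In terms of $(\lambda,\rho)$, formula (2.4) becomes
$$
c_n(x)=\lambda\,\rho(0+)^{n-1}\sum_{\sigma\in\mathcal C_n}\prod_{i=1}^nQ(x_{\sigma(i)}-x_i),
\qquad Q=\frac{\rho}{\rho(0+)}\ \text{on }(0,\infty).
$$
Fix $p\in(0,1)$. Part 2 supplies a process with parameters $(\lambda/p,\rho/p)$, and its factorial cumulant densities are $p^{-n}c_n$. Retaining each of its points independently with probability $p$ multiplies these densities by $p^n$. Since they determine the law, the thinned process has the law of $N[\nu,H_h]$.

By Mecke's theorem [20], a point process that is an independent $p$-thinning for every $p\in(0,1)$ is a Cox process. The law of a Cox process determines that of its directing measure. The directing measure therefore inherits stationarity and reversibility.

**Part 3.** Let the deterministic kernel be $h_0(t)=\int e^{-rt}\mu(dr)$, with integral $m_0<1$, and put $u:=\sum_{n\ge1}h_0^{*n}$. The function
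$$
1-\widehat h_0(s)=1-m_0+\int\frac s{s+r}\,\frac{\mu(dr)}r
$$
is a complete Bernstein function that tends to one at infinity. Hence $\widehat u=(1-\widehat h_0)^{-1}-1$ is a Stieltjes function, and $u$ is completely monotone. It is integrable and bounded by $h_0(0+)/(1-m_0)$.

The Bartlett spectrum is $\lambda|1+\widehat u(\mathrm i\omega)|^2$. So the reduced second factorial cumulant density is $\lambda\rho(|t|)$, where
$$
\rho(t)=u(t)+\int_0^\infty u(y)u(t+y)\,dy.
$$
This function is bounded, integrable and completely monotone, and part 2 applies. ∎
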